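# Online Threshold and Algorithmic Barriers for Well-Conditioned Gaussian Submatrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restricted isometry constants describe the worst-conditioned column submatrices of a measurement matrix. We ask how well conditioned a submatrix one can find. From an $M\times N$ i.i.d. Gaussian matrix we select $S$ columns, where $M/N\to\alpha$ and $S/N\to\rho$ with $0<\rho<\min(\alpha,1)$. The *margin* of a selection is the distance by which its Gram spectrum stays inside the Marchenko–Pastur interval. We prove that the best margin attainable online has the exact order $(\log N/N)^{2/5}$, and that a spectral rule attains it in polynomial time. Margins of order $N^{-1/3}$ exist, but the supports that have them split into clusters of diameter $O(N^{5/6})$. Rules that are Hölder stable under resampling of columns miss this order by a power of $N$. Exchange Monte Carlo with single-column swaps has exponential mixing time for every temperature ladder of subexponential length that reaches this order in equilibrium.

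## I. Introduction

Recovery guarantees in compressed sensing are often stated through the restricted isometry constant (RIC), which is determined by the worst $S$-column submatrices of a measurement matrix [1], [2]. For Gaussian matrices, Sakata and Kabashima [3] used the replica method to compute the entropy of submatrices with a given extreme eigenvalue. They checked the result by exchange Monte Carlo (EMC) sampling [4]. Their entropy curves begin at the edges of the Marchenko–Pastur (MP) interval and run outward. Later rigorous work on extreme minors, such as [5], [6], also looks outward.

This paper asks what happens when the search is reversed. How far *inside* the MP interval can an algorithm move the spectrum, and does EMC still escape local optima there?

The MP edge is a natural benchmark. For unit-norm tight frames, the lower edge is exactly what the restricted invertibility algorithm of Spielman and Srivastava guarantees [7]. For Gaussian matrices, the cubic left tail of the largest eigenvalue [8]–[10] and a union bound limit the improvement at the upper edge to $O(N^{-1/3})$. Naive Monte Carlo with polynomially many samples gains at most $N^{-2/3+o(1)}$, by eigenvalue rigidity [11]. These facts do not say what an adaptive search can achieve.

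We show that a third exponent appears. If each column must be accepted or rejected on arrival, the optimal margin has order $(\log N/N)^{2/5}$, even with unlimited computation. The offline optimum has order $N^{-1/3}$. We prove that stable rules cannot reach it and that EMC cannot equilibrate there in subexponential time. All these barriers follow from one inequality, which says that a selection must spend much relative entropy on its *last few* columns in order to move the edge.

Barriers for stable and online algorithms are usually derived from overlap gaps [12]–[14], and such algorithms were recently studied for matrix discrepancy [15]. Our multiscale bound is similar in spirit to [13]. Its proof instead measures selection bias by information, as in [16], and uses the sequential coupling of Marton and Talagrand [17]. Lemma 1 is an averaged form of the eigenvector decorrelation studied in [18], [19]. We also use planting [20] and the principle that narrow peaks obstruct tempering [21].

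## II. Margin of a submatrix

Throughout, a *Gaussian* matrix or vector has i.i.d. $\mathcal N(0,1/M)$ entries, and $A\in\mathbb R^{M\times N}$ is Gaussian. We assume $M/N\to\alpha$ and $S/N\to\rho$ with $0<\rho<\min(\alpha,1)$, and put
$$\kappa=S/M,\qquad \lambda_\pm=(1\pm\sqrt\kappa)^2 .$$
Positive constants $c,C$, and those implicit in $\asymp$, depend only on $\alpha,\rho$ unless indicated. "With high probability" (w.h.p.) means with probability tending to one. "With overwhelming probability" (w.o.p.) means that the failure probability is smaller than every power of $1/N$.

**Definition 1 (Margin).** For $X\in\mathbb R^{M\times S}$, let
$$\gamma_-(X)=\lambda_{\min}(X^{\mathsf T}X)-\lambda_-,\qquad \gamma_+(X)=\lambda_+-\lambda_{\max}(X^{\mathsf T}X),$$
and $\gamma=\min(\gamma_-,\gamma_+)$. A *support* is a set $T$ of $S$ column indices, and its margins are those of the submatrix $A_T$. A *swap* replaces one element of $T$.

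Minimizing $\gamma_\pm$ over supports gives the asymmetric RICs. We maximize instead.

**Definition 2 (Selection rules).** A *rule* maps $A$ and an independent random seed to a support.

- It is *online* if it reads the columns in order and accepts or rejects each one before seeing the next.
- It is *$(D,a)$-stable* if $\mathbb E|T\setminus T'|\le Dt^aN$ for all $t\in(0,1]$. Here $T$ is its output, and $T'$ is its output with the same seed after each column is independently resampled with probability $t$.

We use the following known results.

**Theorem 1 (Gaussian inequalities).**

(a) [22] Under a density proportional to $e^{-M|x|^2/2-V(x)}$, with $V$ convex and possibly infinite, a 1-Lipschitz function deviates from its mean by more than $u$ with probability at most $2e^{-Mu^2/2}$.

(b) [17] A random vector $x$ with relative entropy $\ell$ with respect to a Gaussian vector $g$ can be coupled to it so that $\mathbb E|x-g|^2\le2\ell/M$.

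(c) [23] Let $Y\in\mathbb R^{M\times j}$, $g\in\mathbb R^M$ and $g'\in\mathbb R^j$ be Gaussian. If $F$ is 1-Lipschitz and $\mathcal X$ is a closed set of unit vectors, then
$$\mathbb E\min_{x\in\mathcal X}F(Yx)\ge\mathbb EF(g)-\mathbb E\max_{x\in\mathcal X}g'\cdot x .$$

Part (c) is Gordon's min–max comparison applied to $F(v)=\inf_b\max_{|u|=1}\{F(b)+u\cdot(v-b)\}$.

Let $G=[g_1,\dots,g_S]$ be Gaussian, $W=G^{\mathsf T}G$, and $H_k=\sum_{i\le k}g_ig_i^{\mathsf T}$. Let $m_k(z)$ be the MP approximation to $M^{-1}\operatorname{tr}(z-H_k)^{-1}$. It solves $z=1/m+(k/M)/(1-m)$. Fix a sign $\pm$ and put $w=m_S(\lambda_\pm)=1/(1\pm\sqrt\kappa)$.

**Theorem 2 (Local MP law [11]).** The following hold w.o.p.

(a) For $S/2\le k\le S$, each nonzero eigenvalue of $H_k$ is within $N^{-3/5}$ of the corresponding MP quantile.

(b) For $z=\lambda_\pm+\mathrm i\eta$ with $N^{-2/5}\le\eta\le N^{-1/5}$, the entries of $z(z-W)^{-1}$ equal $\delta_{pq}/(1-m_S(z))+O(N^{-1/3})$. Here $m_S(z)=w+O(\sqrt\eta)$.

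For $1\le k<S$, define
$$\tau_k=\frac{S-k}N,\qquad t_k=\frac{S-k}{M(1-w)},\qquad \zeta_k=\lambda_\pm-t_k .$$
Direct calculation gives $\pm t_k\asymp\tau_k$, $m_k(\zeta_k)=w$, and
$$\zeta_k=\big(1\pm\sqrt{k/M}\big)^2\pm\big(\sqrt\kappa-\sqrt{k/M}\big)^2/\sqrt\kappa .$$
Thus $\zeta_k$ lies outside the MP interval of $H_k$, at a distance of order $\tau_k^2$.

Number the nonzero eigenvalues $h_1,\dots,h_k$ of $H_k$ starting from the chosen edge. If $\tau_k\ge N^{-1/5}/2$, then w.o.p.
$$\pm(\zeta_k-h_i)\asymp\tau_k^2+(i/N)^{2/3},\qquad \frac1k\sum_{i\le k}|\zeta_k-h_i|^{-p}\le C\tau_k^{3-2p}\quad(p=2,4).\tag{1}$$
For $k\ge S/2$ this follows from Theorem 2(a) and the square-root edge of the MP density. For $k<S/2$ all these quantities have order one, by Theorem 1(a),(c) with $F=\pm|\cdot|$. For $k\ge S/2$, comparison with the quantiles also gives
$$M^{-1}\operatorname{tr}(\zeta_k-H_k)^{-1}=w+O\big(N^{-3/5}\tau_k^{-1}+N^{-1}\tau_k^{-2}\big)=w+o(\tau_k).\tag{2}$$

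## III. Problem setup and formalism

We treat the selected columns, in some order, as a random matrix $X=[x_1,\dots,x_S]$. For a block $Y$ of columns, let $\mathrm{KL}(Y|Z)$ be the mean relative entropy of its conditional law given $Z$, with respect to the Gaussian law. Further conditioning adds a mutual information:
$$\mathrm{KL}(Y|Z,Z')=\mathrm{KL}(Y|Z)+I(Y;Z'|Z).\tag{3}$$
Define
$$\ell_k=\mathrm{KL}(x_k|x_1,\dots,x_{k-1}),\qquad K_j=\sum_{k>S-j}\ell_k .$$
By the chain rule, $K_j$ is the relative entropy of the last $j$ columns given the others. We set $K_j=K_S$ for $j>S$.

**Theorem 3 (Entropy–margin inequality).** Fix a sign, and suppose that $\gamma_\pm(X)\ge\gamma_0$ almost surely. For every integer $J\in[N^{4/5},N^{9/10}]$,
$$\gamma_0\le C\Big[\frac{J^2}{N^2}+\sum_{j=0}^{S-1}\frac{\sqrt{\ell_{S-j}}}{(j+J)^{3/2}}+\frac{NK_S}{J^3}\Big].\tag{4}$$

Put $\eta=(J/N)^2$ and $f(s)=(1+(s-\lambda_\pm)^2/\eta^2)^{-2}$. The proof needs one estimate on the unselected Gaussian matrix, which is derived in Appendix A.

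**Lemma 1.** Let $b_k=\mathbb E[f(H_S)g_k\,|\,g_1,\dots,g_k]$ and $\tau_S=0$. Then
$$\mathbb E|b_k|^2\le C\eta^3(\tau_k+\sqrt\eta)^{-3}\qquad(1\le k\le S).$$

**Proof of Theorem 3:** Construct pairs $(x_k,g_k)$ successively. Given the earlier pairs, use Theorem 1(b) to couple the law of $x_k$ given $x_1,\dots,x_{k-1}$ with a Gaussian vector $g_k$. Then $X=G+\Delta$, where $G$ is Gaussian and the columns of $\Delta$ satisfy $\mathbb E|\delta_k|^2\le2\ell_k/M$. Moreover, $g_{k+1},\dots,g_S$ are independent of the first $k$ pairs.

We test $X$ against the edge eigenvectors of $G$. Since $\gamma_0I\preceq\pm(\lambda_\pm-X^{\mathsf T}X)$, $0\preceq f(W)\preceq I$, and $Gf(W)=f(H_S)G$, we have
$$\gamma_0\operatorname{tr}f(W)\le\operatorname{tr}\big(f(W)|W-\lambda_\pm|\big)\mp2\sum_k\delta_k\cdot f(H_S)g_k+\|\Delta\|_F^2 .$$
Theorem 2(a) gives
$$\mathbb E\operatorname{tr}f(W)\asymp N\eta^{3/2},\qquad \mathbb E\operatorname{tr}\big(f(W)|W-\lambda_\pm|\big)\le CN\eta^{5/2}.$$
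By the independence just noted and Lemma 1,
$$|\mathbb E\,\delta_k\cdot f(H_S)g_k|=|\mathbb E\,\delta_k\cdot b_k|\le C\sqrt{\ell_k/N}\;\eta^{3/2}(\tau_k+\sqrt\eta)^{-3/2}.$$
Finally, $\mathbb E\|\Delta\|_F^2\le2K_S/M$. Taking expectations and dividing by $N\eta^{3/2}=J^3/N^2$ yields (4). □

**Corollary 1.** Let $0\le a\le1$ and $1\le L\le N^{1/5}$. Suppose that $K_j\le LN(j/N)^a$ for $N^{4/5}\le j\le S$. Then, for either sign, each fixed $\delta\in(0,1)$, and large $N$,
$$\mathbb P\Big\{\gamma_\pm(X)\ge C\Big(\frac L{\delta N}\Big)^{2/(6-a)}\Big\}\le\delta .$$

**Proof:** Suppose that $\{\gamma_\pm\ge\gamma_0\}$ has probability at least $\delta$, and condition on it. Apply (3) with $Z'$ the indicator of this event. The conditioned matrix then has
$$K_j'\le(K_j+\log2)/\delta\le L'N(j/N)^a,\qquad L'=2L/\delta .$$
Take $J=\lceil N(L'/N)^{1/(6-a)}\rceil$, which lies in the permitted range. By Cauchy–Schwarz on dyadic blocks, the sum in (4) is at most
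$$C\sum_{r\ge0}\frac{\sqrt{K'_{2^rJ}}}{2^rJ}\le C\sqrt{L'/N}\,(J/N)^{a/2-1}\le C(J/N)^2 .$$
The last term of (4) is at most $C(J/N)^{3-a}\le C(J/N)^2$. Hence $\gamma_0\le C(J/N)^2$. □

We also record (4) at the scale $N^{-1/3}$. Fix $x,\theta>0$, and suppose that $\gamma_0=xN^{-1/3}$ and $K_S=O(N)$. Take $J=\lceil\theta N^{5/6}\rceil$, split the sum at any $j\in[1,S]$, and apply Cauchy–Schwarz to both parts. This gives
$$x\le C\Big[\theta^2+\frac1\theta\sqrt{\frac{K_j}N}+\frac{N^{5/6}}j\sqrt{\frac{K_S}N}\Big]+o(1).\tag{5}$$

## IV. Spectral selection for Gaussian random matrix

Inequality (4) suggests selecting only the last columns with care. We choose them to have slightly reduced components along the edge eigenvectors of the earlier ones.

Let $N^{-1/5}\le\tau\le N^{-1/6}$, $j=\lfloor\tau N\rfloor$, $n=\lfloor\tau^3N\rfloor$, and $k=S-j$. Let $B\in\mathbb R^{M\times k}$ and $Y\in\mathbb R^{M\times j}$ be independent Gaussian matrices. Let $\Pi$ project onto the eigenvectors of $BB^{\mathsf T}$ for its $n$ largest and $n$ smallest nonzero eigenvalues, and put $\Sigma=I-\tau\Pi$.

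**Theorem 4.** There is $c_0>0$ such that $X=[B,\Sigma^{1/2}Y]$ satisfies $\gamma(X)\ge c_0\tau^2$ w.h.p.

**Proof:** Fix a sign and condition on a matrix $B$ satisfying (1) and (2). Put
$$z=\lambda_\pm\mp c_0\tau^2,\qquad t=t_k,\qquad \Lambda=\Sigma(z-BB^{\mathsf T})^{-1}.$$
We have $\pm(z-B^{\mathsf T}B)\succ0$. The Schur complement of this block in $z-X^{\mathsf T}X$ is $z(I-Y^{\mathsf T}\Lambda Y)$. Since $\pm t>0$, it suffices to show that no unit vector $x$ has $Yx$ in the nonempty closed set
$$\mathcal K=\{v:\ t(1-v^{\mathsf T}\Lambda v)\le0\}.$$

Work in an eigenbasis of $BB^{\mathsf T}$, including its kernel. Write $\Pi_i,\Sigma_i$ for the diagonal entries, and put
$$d_i=\zeta_k-h_i,\qquad d_i'=z-h_i-t\Sigma_i=d_i\mp c_0\tau^2+t\tau\Pi_i .$$
For small $c_0$, (1) shows that $d_i$, $d_i'$ and $z-h_i$ have the same sign, and that $d_i'/d_i\asymp1$ uniformly in $c_0$. In particular, $I-t\Lambda\succ0$. The matrix $\Gamma=\Lambda(I-t\Lambda)^{-1}$ has eigenvalues $\Sigma_i/d_i'$. For any $g$,
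$$\operatorname{dist}(g,\mathcal K)^2\ge\min_v\big\{|v-g|^2+t(1-v^{\mathsf T}\Lambda v)\big\}=t(1-g^{\mathsf T}\Gamma g).\tag{6}$$

Using $t+d_i=\lambda_\pm-h_i$, we obtain
$$\pm\Big(\frac{\Sigma_i}{d_i'}-\frac1{d_i}\Big)=\frac{c_0\tau^2-\tau|\lambda_\pm-h_i|\Pi_i}{d_id_i'} .$$
Average this over $1\le i\le M$. By (1), the positive terms contribute at most $Cc_0\tau$. The $n$ eigenvalues at the chosen edge have $|d_i|\asymp\tau^2$ and $|\lambda_\pm-h_i|\ge c\tau$, so the negative terms contribute at most $-c\tau$. For small $c_0$, (2) therefore gives
$$\pm(M^{-1}\operatorname{tr}\Gamma-w)\le-c\tau .$$

For Gaussian $g$, the variance of $g^{\mathsf T}\Gamma g$ is $O(1/(N\tau))=o(\tau^2)$. Since $t(1-w)=j/M$, (6) implies that w.h.p.
$$\operatorname{dist}(g,\mathcal K)\ge\sqrt{j/M+c\tau^2}\ge\sqrt{j/M}+c'\tau^{3/2}.$$
As $\tau^{3/2}\gg N^{-1/2}$, Theorem 1(a) gives the same bound for the mean, with a smaller constant. Theorem 1(c) then yields
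$$\mathbb E\min_{|x|=1}\operatorname{dist}(Yx,\mathcal K)\ge c\tau^{3/2}.$$
This minimum is 1-Lipschitz in $Y$, so it is positive w.h.p. □

The law of $X$ can be imitated by rejection sampling. The density of $\mathcal N(0,\Sigma/M)$ relative to the Gaussian law is
$$r(v)=(1-\tau)^{-n}\exp\Big(-\frac{\tau M|\Pi v|^2}{2(1-\tau)}\Big).$$

**Spectral rule.** Set $\tau=(\log N/(400N))^{1/5}$.

1. Accept the first $S-j$ columns, call them $B$, and compute $\Pi$.
2. Accept each later column $v$ with probability $\min\{1,N^{-1/10}r(v)\}$, until $S$ columns are held.
3. If all remaining columns are needed to reach $S$, accept them.

The rule is online. It needs one singular value decomposition and at most $N$ projections.

## V. Results

**Theorem 5 (Online threshold).**

(a) The spectral rule achieves $\gamma\ge c(\log N/N)^{2/5}$ w.h.p.

(b) For fixed $\delta\in(0,1)$, large $N$, and either sign, every online rule satisfies
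$$\mathbb P\Big\{\gamma_\pm\ge C\Big(\frac{\log N}{\delta N}\Big)^{2/5}\Big\}\le\delta .$$

**Proof:** (a) If $v\sim\mathcal N(0,\Sigma/M)$, then $Q=M|\Pi v|^2/(1-\tau)$ is $\chi^2_{2n}$, and
$$\log r(v)\le n\tau^2+\tau(2n-Q)/2 .$$
The chi-square lower tail gives $2n-Q\le2\sqrt{2n\log N}$, except with probability $1/N$. Since $n\tau^2\le(\log N)/400$, we have $r(v)\le N^{1/10}$ on this event.

Each trial in step 2 is therefore accepted with probability at least $N^{-1/10}/2$. An accepted column is within $O(1/N)$ of $\mathcal N(0,\Sigma/M)$ in total variation. Because $jN^{1/10}=o(N)$, w.h.p. step 3 is not used. The output is thus within $o(1)$ in total variation of the matrix in Theorem 4.

(b) Order the selected columns by arrival. Condition on the seed and on the history up to the $(S-j)$th acceptance. The unread columns are independent Gaussians, and the last $j$ selected columns form one of at most $N^j$ tuples of them. Their conditional density relative to the Gaussian law is therefore at most $N^j$. By (3), $K_j\le j\log N$. Corollary 1 applies with $a=1$ and $L=\log N$. □

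The next theorem concerns rules that see the entire matrix.

**Theorem 6 (Stable rules).** Let $0<a\le1$ and $1\le D\le N^{1/6}$. For fixed $\delta\in(0,1)$, large $N$, and either sign, every $(D,a)$-stable rule satisfies
$$\mathbb P\Big\{\gamma_\pm\ge C\Big(\frac{D\log N}{\delta N}\Big)^{2/(6-a)}\Big\}\le\delta .$$

**Proof:** Give the columns of $A$ independent uniform marks in $[0,1]$, and order the output $T$ by decreasing mark. Write $\mathsf H$ for Shannon entropy. By (3), $K_S\le I(A;T)\le N$, which handles $j>S/2$.

For $N^{4/5}\le j\le S/2$, let $R$ be the set of columns with marks at most $2j/S$. Let $Z$ consist of the marks, the seed, and $A_{R^c}$. Resampling $A_R$ gives an output $T'$ that is conditionally independent of $T$ given $Z$. Describing $T$ by its difference from $T'$, we get
$$\mathsf H(T|Z)\le\mathsf H(T|T')\le\log(N+1)+2\,\mathbb E|T\setminus T'|\log N .$$

To bound $K_j$ from above, (3) allows us to condition also on the marks, the seed and $T$. On the event $|T\cap R|\ge j$, we condition further on $A_{R^c}$. There the last $j$ columns belong to $A_R$, so by the chain rule this event contributes at most
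$$\mathrm{KL}(A_R|Z,T)=I(A_R;T|Z)\le\mathsf H(T|Z).$$
The complementary event has probability at most $e^{-j/4}$ given the seed and $T$, by Chernoff's bound. It contributes at most $e^{-j/4}I(A;T|\text{seed})\le Ne^{-j/4}$.

Hence $K_j\le CDN(j/N)^a\log N$, and Corollary 1 applies. □

For fixed $D$ and $a>0$, this bound is smaller than $N^{-1/3}$ by a power of $N$. The following benchmark, proved in Appendix B, shows that better supports are nevertheless plentiful. Write $\mathcal M=\binom NS$.

**Lemma 2.**

(a) For fixed $x>0$, large $N$, and either sign, $\mathbb P\{\gamma_\pm(G)\ge xN^{-1/3}\}\le e^{-cx^3N}$.

(b) For every $b>0$ there is $x>0$ such that w.h.p. at least $e^{-bN}\mathcal M$ supports have $\gamma\ge xN^{-1/3}$.

In particular, the maxima of $\gamma_-$, $\gamma_+$ and $\gamma$ over supports all have order $N^{-1/3}$ w.h.p.

Now let $\gamma_*$ be any one of $\gamma_-,\gamma_+,\gamma$, and put
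$$\mathcal L(x)=\{T:\gamma_*(A_T)\ge xN^{-1/3}\}.$$
A *cluster* is a connected component of $\mathcal L(x)$ under swaps.

**Theorem 7 (Clusters).** For each $x>0$ there is $C_x$ such that, for large $N$ and with probability at least $1-e^{-N}$, any two supports $T,T'$ in the same cluster satisfy $|T\setminus T'|\le C_xN^{5/6}$.

**Proof:** It suffices to treat $\gamma_*=\gamma_\pm$. Fix a large integer $m$ and let $j=\lceil mN^{5/6}\rceil$. Suppose that, with probability greater than $e^{-N}$, some path in $\mathcal L(x)$ joins a support $T_0$ to one having at least $mj$ elements outside $T_0$.

For $i=1,\dots,m$, let $T_i$ be the first support on the path with exactly $j$ elements outside $T_0\cup\dots\cup T_{i-1}$. It exists because this count starts at zero, changes by at most one per swap, and ends at $j$ or more.

Form a matrix $U$ by listing the columns of $T_0$, followed by the $m$ blocks of $j$ new columns. Use increasing indices within each block. Each $T_i$ omits $ij$ of the first $S+ij$ positions, so there are at most $N^{m^2j}=e^{o(N)}$ patterns of omitted positions. Choose the path measurably, and condition on its existence and on the most likely pattern.

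There are at most $2^NN^{mj}$ possible lists of indices. The conditional density of $U$ relative to the Gaussian law is therefore at most $e^{N+o(N)}2^N\le e^{2N}$. By the chain rule, some block $i$ has relative entropy at most $2N/m$ given all earlier columns.

Let $X$ consist of the columns of $T_i$, with that block last. These occupy fixed positions in $U$, so $K_S\le2N$ and, by (3), $K_j\le2N/m$. Inequality (5) with $\theta=m^{-1/6}$ gives $x\le Cm^{-1/3}+o(1)$. This is false for large $m$. □

We finally turn to EMC. For $\beta\ge0$, let $\pi_\beta(T)\propto\exp(\beta\gamma_*(A_T))$. For $\gamma_*=\gamma_\pm$, this is the ensemble of [3] with the sign of the temperature reversed.

An *EMC chain* with ladder $\beta_1,\dots,\beta_k\ge0$ is a Markov chain on $k$-tuples of supports, called replicas, that preserves $\pi=\bigotimes_i\pi_{\beta_i}$. In one step it applies at most one swap to each replica and may permute the replicas. Its mixing time is the time needed to come within $1/4$ of $\pi$ in total variation from the worst initial state.

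**Theorem 8 (Slow mixing).** For each $x>0$ there is $b>0$ such that the following holds w.h.p. Every EMC chain with $k\le e^{bN}$ replicas and $\max_i\pi_{\beta_i}(\mathcal L(x))\ge1/2$ has mixing time at least $e^{bN}$. The ladder and the transition probabilities may depend on $A$.

By Lemma 2(b), for small $x$ the hypothesis is met whenever one replica is cold enough.

**Proof:** By Lemma 2 and Markov's inequality, there are $b>0$ and $x'\in(0,x]$ such that w.h.p.
$$|\mathcal L(x)|\le e^{-4bN}\mathcal M,\qquad |\mathcal L(x')|\ge e^{-bN}\mathcal M .$$
We take $b$ small enough that $e^{-bN}\mathcal M$ grows exponentially. By hypothesis, some $T_0\in\mathcal L(x)$ and some $i$ satisfy $\pi_{\beta_i}(T_0)\ge e^{4bN}/(2\mathcal M)$.

Let $\mathcal C$ be the cluster of $T_0$ in $\mathcal L(x')$. Let $\partial\mathcal C$ consist of the supports outside $\mathcal C$ that are one swap away from it. By Theorem 7, both sets have size $e^{o(N)}$. Every support in $\partial\mathcal C$ has a smaller margin than every support in $\mathcal L(x')$. Hence, for all $\beta\ge0$,
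$$\frac{\pi_\beta(\partial\mathcal C)}{\pi_\beta(\mathcal C^c)}\le\frac{|\partial\mathcal C|}{|\mathcal L(x')\setminus\mathcal C|}\le\frac{e^{bN+o(N)}}{\mathcal M}.$$

Let $E$ be the event that no replica lies in $\mathcal C$. Permutations preserve $E$, so the chain can leave $E$ only when some replica lies in $\partial\mathcal C$. The stationary flow $\Phi$ out of $E$, which equals the flow into $E$, thus satisfies
$$\frac{\Phi}{\pi(E)\pi(E^c)}\le k\,\frac{e^{bN+o(N)}}{\mathcal M}\cdot\frac{2\mathcal M}{e^{4bN}}\le e^{-2bN+o(N)} .$$
The mixing time is at least $\min\{\pi(E),\pi(E^c)\}/(4\Phi)$ [24, Ch. 7], which proves the claim. □

## VI. Summary and conclusion

We reversed the search that defines the RIC and measured how far the spectrum of a Gaussian submatrix can be moved inside the MP interval. In the proportional regime, the optimal online margin has order $(\log N/N)^{2/5}$, and a single spectral computation attains it at both edges. Supports with margins of order $N^{-1/3}$ are exponentially numerous but lie in small clusters. Stable rules miss them, and EMC ladders that reach them mix exponentially slowly.

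Theorem 8 concerns the inward search only and says nothing about the outward simulations in [3]. We have not shown that Theorem 6 is sharp. It also remains open whether some polynomial-time rule that is neither online nor stable can improve the exponent $2/5$.

## Appendix A: Calculation of the conditional mean

We prove Lemma 1. Write $H=H_S$ and $\tau=\tau_k$. Jensen's inequality and exchangeability give
$$\mathbb E|b_k|^2\le S^{-1}\mathbb E\operatorname{tr}(f(W)^2W)\le C\eta^{3/2}.$$
This suffices when $\tau\le C_1\sqrt\eta$. Assume from now on that $\tau>C_1\sqrt\eta$, where $C_1$ is a large constant.

Condition on $g_1,\dots,g_k$ and rotate $\mathbb R^M$ so that $H_k$ is diagonal. Then $H=H_k+YY^{\mathsf T}$, where $Y$ is Gaussian with $j=S-k$ columns. Changing the signs of rows of $Y$ shows that $\mathbb E[f(H)|g_1,\dots,g_k]$ is diagonal. Exchangeability of the first $k$ columns and Jensen's inequality now give
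$$\mathbb E|b_k|^2\le\frac1k\,\mathbb E\sum_{i\le k}h_i\,f(H)_{ii}^2 .\tag{7}$$

Let $z=\lambda_\pm+\mathrm i\eta$, and let $y_i$ be row $i$ of $Y$. Let $W^{(i)}$ be the Gram matrix of the rotated $G$ with row $i$ deleted. Denote by $R$ and $R^{(i)}$ the last $j\times j$ diagonal blocks of $z(z-W)^{-1}$ and $z(z-W^{(i)})^{-1}$. The Schur complement formula and the identity $I+V^{\mathsf T}(z-VV^{\mathsf T})^{-1}V=z(z-V^{\mathsf T}V)^{-1}$ yield
$$[(z-H)^{-1}]_{ii}=\frac1{\xi_i-h_i},\qquad \xi_i=z-y_i^{\mathsf T}R^{(i)}y_i .$$

By Theorem 2(b), w.o.p.
$$M^{-1}\operatorname{tr}R=t_k+O(\tau\sqrt\eta),\qquad \|R\|_F\le C(\sqrt j+jN^{-1/3}).$$
The matrix $R-R^{(i)}$ has rank at most one and norm $O(1/\eta)$, and $y_i$ is independent of $R^{(i)}$. Concentration of Gaussian quadratic forms therefore gives, w.o.p.,
$$\big|y_i^{\mathsf T}R^{(i)}y_i-M^{-1}\operatorname{tr}R\big|\le N^{1/100}\Big(\sqrt{\frac\tau N}+\tau N^{-1/3}+\frac1{N\eta}\Big)\le\tau\sqrt\eta .$$
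The last step uses $\tau\ge\sqrt\eta\ge N^{-1/5}$.

Thus $\xi_i=\zeta_k+O(\tau\sqrt\eta)$, where $\zeta_k$ is real. For large $C_1$, (1) gives $|\xi_i-h_i|\ge|\zeta_k-h_i|/2$ for $i\le k$. Since $0\le f(s)\le-\eta\operatorname{Im}(z-s)^{-1}$,
$$0\le f(H)_{ii}\le\frac{\eta\,|\operatorname{Im}\xi_i|}{|\xi_i-h_i|^2}\le\frac{C\eta^{3/2}\tau}{|\zeta_k-h_i|^2}.$$
Insert this in (7) and use (1) with $p=4$. The exceptional events contribute negligibly because $f\le1$. We obtain $\mathbb E|b_k|^2\le C\eta^3\tau^2\tau^{-5}$, as required. □

## Appendix B: Counting well-conditioned supports

We prove Lemma 2.

**(a)** Let $X$ be $G$ conditioned on the stated event, whose probability is then $e^{-K_S}$. We may assume $K_S\le x^3N$. Apply (5) with $j=S$ and $\theta^2=x/(2C)$. This gives $K_S\ge cx^3N$.

**(b)** We plant one good support, observe that many others then exist, and remove the planted one.

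*Probability of a good support.* Put $\sigma_\pm=\sqrt{\lambda_\pm}$, $\tau=\theta N^{-1/6}$ and $s=c_0\tau^2/4$, where $\theta>0$ is small. Call a support *good* if its singular values lie in $[\sigma_-+s,\sigma_+-s]$. Let $p$ be the probability of this for a fixed support.

The matrix in Theorem 4 has this property w.h.p., and its relative entropy is at most $jn\tau^2\le\theta^6N$. The data processing inequality gives $p\ge e^{-2\theta^6N}$ for large $N$.

*Effect of conditioning.* The ordered singular values of $G$ have density
$$\varphi(u)\propto\prod_{i<l}(u_l^2-u_i^2)\prod_iu_i^{M-S}e^{-Mu_i^2/2}\qquad(0<u_1<\dots<u_S).$$
Checking each factor shows that $\varphi(u)\varphi(v)\le\varphi(u\wedge v)\varphi(u\vee v)$. For $d>0$, the ratio $\varphi(v-d\mathbf 1)/\varphi(v)$ is increasing in each coordinate where $v_1>d$.

Let $\varphi_1,\varphi_2$ be the laws conditioned on two intervals in $(0,\infty)$ whose corresponding endpoints differ by at most $d$. The two facts above give
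$$\varphi_1(u)\,\varphi_2(v-d\mathbf 1)\le\varphi_1(u\wedge v)\,\varphi_2((u\vee v)-d\mathbf 1).$$
By the Holley–Preston theorem [25], this inequality implies that $\varphi_1$ is stochastically dominated by $\varphi_2$ shifted by $d\mathbf 1$. Exchanging the two laws, we see that the means of each coordinate differ by at most $d$.

Apply this to $[\sigma_-+s,\sigma_+-s]$ and $[\sigma_--N^{-2/5},\sigma_++N^{-2/5}]$. The second condition holds w.h.p., and both conditioned laws satisfy Theorem 1(a). Hence an unconditioned sample $u$ and an independent good sample $u^*$ satisfy, w.h.p.,
$$\max_i|u_i-u_i^*|\le s+O(N^{-2/5})=(1+o(1))s.\tag{8}$$

*Planting.* Choose a support $T$ uniformly. Obtain $A^*$ from $A$ by replacing the singular values of $A_T$ with $u^*$ and keeping the singular vectors. Given $T$, the matrix $A^*$ is Gaussian conditioned on $T$ being good, so its density relative to the Gaussian law is at most $1/p$.

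After averaging over $T$, this density is $Z/(p\mathcal M)$, where $Z$ counts good supports. It follows that
$$\mathbb P\{Z(A^*)<p\mathcal M/N\}\le1/N.\tag{9}$$

Choose $\delta>0$, independently of $\theta$, so that at most $\sqrt{\mathcal M}$ supports $T'$ have $|T'\setminus T|<\delta S$. Put $q=\sqrt{1-\delta/2}$. For any other $T'$, let $\mathcal X$ be the set of unit vectors $v$ supported on $T'$ with $|v_T|\ge q$. With $r=|T\cap T'|/S\le1-\delta$, if $\mathcal X$ is nonempty then
$$\mathbb E\max_{v\in\mathcal X}g'\cdot v\le\sqrt\kappa\max_{q\le\chi\le1}\Big(\chi\sqrt r+\sqrt{1-\chi^2}\sqrt{1-r}\Big)+o(1)\le\sqrt\kappa-3c_1 ,$$
where $c_1>0$ does not depend on $\theta$.

By Theorem 1(a),(c), a Gaussian matrix maps every $v\in\mathcal X$ to a vector of length in $[\sigma_-+c_1,\sigma_+-c_1]$, except with probability $e^{-c_2N}$. Here $c_2>0$ is also independent of $\theta$. The expected number of $T'$ for which $A^*$ fails this property is therefore at most $e^{-c_2N}\mathcal M/p$.

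For small $\theta$, both this number and $\sqrt{\mathcal M}$ are exponentially smaller than $p\mathcal M$. By (9) and Markov's inequality, w.h.p. at least $p\mathcal M/(2N)$ supports $T'$ are good for $A^*$ and have the property.

*Removing the planted support.* Let $v$ be a unit vector supported on such a $T'$. By (8),
$$|(A-A^*)v|\le(1+o(1))\,s\,|v_T| .$$
If $|v_T|\ge q$, then $|A^*v|$ is at least $c_1$ inside $[\sigma_-,\sigma_+]$. Otherwise it is at least $s$ inside, and it changes by at most $(q+o(1))s$. In both cases, $|Av|$ is at least $(1-q)s/2$ inside.

Thus $\gamma(A_{T'})\ge xN^{-1/3}$ for some $x=x(\theta)>0$. Taking $\theta$ small enough that also $2\theta^6<b$ completes the proof. □
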